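# THE PRICE OF THE DUAL DIMENSION: TIGHT DETERMINISTIC ROUND BOUNDS FOR NONCONVEX MINIMAX LEARNING WITH A BLACK-BOX MAXIMIZER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In vertical minimax learning, the maximization variable may be much smaller than the model. We study how its dimension $m$ affects the number of rounds needed for smooth nonconvex–strongly-concave problems with exact gradients. Let $\kappa$ be the condition number and let $H=L\Delta/\epsilon$, where $L$ is the smoothness constant, $\Delta$ bounds the initial gap, and $\epsilon$ is the target squared gradient norm. The recent method FedBCD-Max uses $O(\kappa H)$ rounds.

When $m,\kappa,H$ exceed a universal constant and the primal dimension is large, we prove that every deterministic method using one dual point per round needs $\Omega(\min\{m,\sqrt\kappa\}H)$ rounds. This holds even with an exact black-box maximizer and any fixed number of primal local steps. Without the maximizer, it also holds for randomized methods. We give a deterministic $O(\min\{m,\sqrt\kappa\}(H+\log2\kappa))$ upper bound, so the leading term is tight with no logarithmic loss. Finally, a randomized server that can inspect the whole function $F(x,\cdot)$ needs only $\widetilde O(m^{2/3}H+m)$ rounds.

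## 1 INTRODUCTION

Vertical minimax learning concerns problems

$$\min_{x=(x_1,\dots,x_K)\in\mathbb R^d}\ \max_{y\in\mathcal Y\subseteq\mathbb R^m}F(x,y),\tag{1}$$

in which the primal blocks belong to different clients. Anonymous (2027), which we call the source paper, studies two methods for (1). In FedBCD-Max, a server maximizes over $y$ at no communication cost, and the clients then take local steps with $y$ frozen. In FedBCDA, the clients also hold $y$ and update it by gradient ascent.

In the nonconvex–strongly-concave (NC–SC) case, these methods use $O(\kappa H)$ and $O(\kappa^2H)$ rounds from a dual-optimal start. Neither bound involves $m$, although the source paper's fairness application has only two dual variables.

**Three kinds of access.** The two placements of $y$ suggest three ways to choose the dual point of a round.

1. With *gradient access*, it is computed from earlier answers, as in FedBCDA.
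2. With *maximizer access*, it may also be the exact maximizer of $F(x,\cdot)$, as in FedBCD-Max.
3. With *slice access*, it is chosen after seeing the whole function $F(x,\cdot)$. This takes the source paper's convention of free server computation to its limit.

**Dimension and rounds.** When both dimensions are unrestricted, the optimal first-order rate is $\sqrt\kappa H$. The classical hard instances spend new dual coordinates on each unit of progress, so they do not settle what happens when $m$ is fixed and $\epsilon\to0$. *How many rounds does a dual coordinate cost, and does moving the maximization to a server reduce that cost?*

Table 1: Summary of results

| Access | Algorithms | Lower bound | Upper bound |
|---|---|---|---|
| Gradient | Randomized | $\Omega(\min\{m,\sqrt\kappa\}H)$ | $O(m(H+\log2\kappa))$ |
| Maximizer | Deterministic | $\Omega(\min\{m,\sqrt\kappa\}H)$ | $O(\min\{m,\sqrt\kappa\}(H+\log2\kappa))$ |
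| Slice | Randomized | none proved here | $O((m\Lambda)^{2/3}H+m\Lambda)$ |

Note: $\Lambda=\log(2m\kappa H)$. The lower bounds need large $d$ and $\min\{m,\kappa,H\}\ge C_0$ for a universal constant $C_0$.

**Approach and contributions.**

- **A lower bound linear in $m$.** We build a concave function of constant range, called a *lock*, that withstands $\Omega(m)$ gradient and maximization queries. Because its range is constant, one lock can be replaced by another while the objective drops by only a constant. The same dual coordinates can therefore be reused throughout the run.
- **A matching upper bound.** We carry one cutting-plane model across all proximal steps. Repairing it after a step costs $O(m)$ cuts on average, which removes the usual logarithm from the leading term.
- **A polynomial gain from the server.** With slice access, a random sketch identifies the dual points that have small primal gradients. One sketch serves many steps, and the exponent of $m$ falls to at most $2/3$.

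## 2 Related Work

**Nonconvex minimax complexity.** Lin et al. (2020) obtain $\widetilde O(\sqrt\kappa H)$. Li et al. (2021) and S. Zhang et al. (2021) prove $\Omega(\sqrt\kappa H)$ for zero-respecting or linear-span methods, using a dual dimension of order $\sqrt\kappa H$. W. Wu et al. (2026) extend the rate to unrestricted randomized methods. Q. Wu et al. (2026) and M. Zhang et al. (2026) give lower bounds that also cover merely concave problems. These are dimension-free statements. We show that dual dimension $O(\sqrt\kappa)$ already forces the full rate at every small $\epsilon$, and that no smaller order of dimension does.

**Low-dimensional blocks.** For convex–concave and convex constrained problems, Gladin et al. (2021) and Xu (2022) apply cutting planes to the small block. Fomin & Gasnikov (2026) show that accurate inner solves can be avoided, a feature our method shares. Restarting such a solver at every proximal step gives $mH$ up to logarithmic factors. We remove those factors from the leading term and prove that the factor $m$ is necessary.

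**Techniques that we borrow.** The greedy choice of signs in our lock comes from the bound of Nemirovski & Yudin (1983) on the cube; see Braun et al. (2017) for randomized versions. Local smoothing of a resisting oracle follows Guzmán & Nemirovski (2015). Hidden nonconvex chains with clipped queries follow Carmon et al. (2020). The new parts are the mechanism that also defeats an exact maximizer and the reuse of dual coordinates.

Our upper bounds use proximal outer loops (Carmon et al., 2018; Davis & Grimmer, 2019), exponential weights on convex sets (Kalai & Vempala, 2006), and Gaussian sketches (Johnson & Lindenstrauss, 1984).

## 3 Round Complexity with a Black-Box Maximizer

**Problem class.** Write $\Phi(x)=\max_{y\in\mathcal Y}F(x,y)$, let $y^\star(x)$ be the maximizer, and put $\Phi^\star=\inf\Phi$. We use the source paper's NC–SC class.

**Assumption 1.** The known set $\mathcal Y\subseteq\mathbb R^m$ is nonempty, closed and convex. The gradient of $F$ is $L$-Lipschitz on $\mathbb R^d\times\mathcal Y$, each $F(x,\cdot)$ is $\mu$-strongly concave with $\mu\le L$, and $\Phi(x^0)-\Phi^\star\le\Delta$ at $x^0=0$.

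**Convergence criterion.** The goal is $\|\nabla\Phi(x)\|^2\le\epsilon$. Set $\kappa=L/\mu$ and assume $H=L\Delta/\epsilon\ge1$. We use three standard facts, recorded in Appendix A.4.1 of the source paper: $y^\star$ is $\kappa$-Lipschitz, $\nabla\Phi(x)=\nabla_xF(x,y^\star(x))$, and $\nabla\Phi$ is $L(1+\kappa)$-Lipschitz.

**Rounds.** An algorithm knows the parameters and is given $y^\star(x^0)$. All parties pool their information, and computation is free.

In round $t$, the algorithm picks $x^t$ and obtains one point $y^t\in\mathcal Y$ according to its access type. It then receives $F$ and the full gradient $\nabla F$ at up to $Q$ adaptively chosen points $(x,y^t)$.

With exact gradients and exchanges, maximizer access includes FedBCD-Max with any number of clients and local steps. An exact maximizer is a valid answer for every inner tolerance. Gradient access includes FedBCDA with one local step. If local steps also change $y$, each new dual point counts as a round here.

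**Theorem 1 (Lower bounds).** *There are universal constants $c_0,C_0>0$ with the following property. Suppose $\min\{m,\kappa,H\}\ge C_0$ and fix any $Q\ge1$. Then there are $d$ and $\mathcal Y$ such that, for every*
$$T\le c_0\min\{m,\sqrt\kappa\}H,$$
*the following hold.*

*(i) **Maximizer access.** For every deterministic $T$-round algorithm, some $F$ satisfying Assumption 1 makes its output obey $\|\nabla\Phi(x)\|^2>4\epsilon$.*

*(ii) **Gradient access.** For every randomized $T$-round algorithm, some such $F$ makes this happen with probability at least $1/2$. In particular, $\mathbb E\|\nabla\Phi(x)\|^2>\epsilon$.*

**Algorithms.** After rescaling $(x,y)$ and $F$, we may assume $L=1/10$, $\epsilon=256$ and $\Delta=2560H$. For a center $c$, the algorithms maintain a concave upper model $M$ of
$$\Psi_c(y)=\min_x\{F(x,y)+\tfrac12\|x-c\|^2\}.$$
With $y^\circ=y^\star(c)$, the *fresh model* at $c$ is
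$$M(y)=F(c,y^\circ)+\langle\nabla_yF(c,y^\circ),y-y^\circ\rangle-\tfrac\mu2\|y-y^\circ\|^2.\tag{2}$$

**Algorithm 1** Probe$(c,b,\zeta)$

1. Set $\beta=(m+1)/\zeta$.
2. Let $(y,s)$ be the centroid of the density proportional to $e^{\beta s'}$ on $\{(y',s'):y'\in\mathcal Y,\ s'\le M(y')\}$.
3. Set $x=c-\nabla_xF(b,y)$ and $U=F(x,y)+\frac12\|x-c\|^2$.
4. If $U\ge s$, return $x$.
5. *Cut:* set $M\leftarrow\min\{M,\ U+\langle\nabla_yF(x,y),\cdot-y\rangle\}$ and go to step 2.

**Algorithm 2** Proximal descent with a persistent model

1. Set $c=x^0$ and take the fresh model.
2. Set $x=\mathrm{Probe}(c,c,1)$.
3. *Move:* if $\|x-c\|\ge8$, set $c\leftarrow c+\frac{x-c}{\|x-c\|}$ and $M\leftarrow\frac12(M+\max_{\mathcal Y}M+1)$, and go to step 2.
4. Set $b=c$ and $\zeta=1$.
5. *Refine:* while $15\sqrt\zeta>1/\kappa$, set $b\leftarrow\mathrm{Probe}(c,b,\zeta)$ and $\zeta\leftarrow\zeta/4$. Then return $b$.

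**Theorem 2 (Upper bounds).** *Under Assumption 1, Algorithm 2 finds $x$ with $\|\nabla\Phi(x)\|^2\le\epsilon$ in $O(m(H+\log2\kappa))$ rounds of gradient access with $Q=1$. With maximizer access, $O(\min\{m,\sqrt\kappa\}(H+\log2\kappa))$ deterministic rounds suffice.*

**Remark 1 (How far FedBCD-Max can be improved).** In the range of Theorem 1, and for $H\ge\log2\kappa$, the deterministic complexity with maximizer access is
$$\Theta(\min\{m,\sqrt\kappa\}H).$$
The source paper's factor $\kappa$ can thus be lowered to $\min\{m,\sqrt\kappa\}$, and no further in this model. When $m\le\sqrt\kappa$, neither local steps nor maximizer calls after initialization improve the worst-case order.

## 4 A Server That Inspects the Whole Slice

A server that evaluates $F(x,\cdot)$ for free can learn more than its maximizer. The difference of two nearby slices gives one directional derivative in $x$ for all $y$ at once. With $\widetilde O(m)$ random directions, the server can estimate $\|\nabla_xF(x,y)\|$ throughout the relevant part of $\mathcal Y$.

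It then discards the dual points whose primal gradients exceed order $J$. This leaves the next $J$ proximal points unchanged, and each can be approximated in $O(J^2)$ subgradient steps. Balancing $m/J$ against $J^2$ gives the following bound.

**Theorem 3 (Slice access).** *Under Assumption 1, let $\Lambda=\log(2m\kappa H)$. A randomized algorithm with slice access and $Q=1$ finds $x$ with $\|\nabla\Phi(x)\|^2\le\epsilon$, with probability at least $9/10$, in $O((m\Lambda)^{2/3}H+m\Lambda)$ rounds.*

**Remark 2 (Separation).** Take $\kappa=m^2$ and $H=m$. Randomized gradient methods and deterministic maximizer methods need $\Omega(m^2)$ rounds. On the same function class, slice access needs only $\widetilde O(m^{5/3})$.

**Remark 3 (Scope).** All three theorems count rounds, and we do not claim that the server's computations are efficient. Our hard functions couple $x$ and $y$ nonlinearly in $y$. Theorem 1 therefore concerns Assumption 1 as a whole, and does not cover the linearly coupled subclass that contains the fairness example.

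## 5 Conclusion

For deterministic methods with a black-box maximizer, each dual coordinate costs order $H$ rounds until the dimension reaches order $\sqrt\kappa$. A randomized server with slice access does polynomially better. The exact complexity under slice access remains open, as does that of randomized methods with a maximizer. We have not treated compression or gradient noise.

## A Complete Proofs

Throughout, $C$ denotes a universal constant. Auxiliary notation in A.1–A.3 is independent of that in A.4–A.6.

### A.1 Locks

Let $n$ be a positive multiple of 80. Set $\gamma=1/(8n)$, $\eta=1/32$ and $\epsilon_0=10^{-3}$. The dual variable is
$$y=\sqrt n\,(p,u^+,u^-)\in\mathbb R^{34n},$$
where $p$ is a probability vector in $\mathbb R^{32n}$ and $u^\pm\in[0,1]^n$. Write $w=u^+-u^-$ and $p(I)=\sum_{i\in I}p_i$. An extra scalar $\xi$ ranges over $[-1/16,1/16]$.

A *lock* is a family of affine functions of $(y,\xi)$, consisting of:

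- the zero piece, with index set $\varnothing$;
- a final piece $\ell_*=\frac12-p(I_*)+\xi$, where $|I_*|\le n$;
- for each $j\in[n]$, at most one key piece $\frac34-k\gamma-p(I)+\tau w_j$, where $k\in[n]$, $\tau=\pm1$ and $I\subseteq I_*$.

Gradients are taken in $(y,\xi)$. Distinct pieces with index sets $I,I'$ have gradient inner product $|I\cap I'|/n$. The squared gradient norm is $(|I|+2)/n$ for a key piece, and at most 2 for every piece.

For a subfamily $\mathcal A$ containing the zero piece, define
$$g_{\mathcal A}(y,\xi)=\max_\lambda\Big\{\sum_{\ell\in\mathcal A}\lambda_\ell\,\ell(y,\xi)-\frac\eta2\Big\|\sum_{\ell\in\mathcal A}\lambda_\ell\nabla\ell\Big\|^2\Big\},\tag{3}$$
where $\lambda$ ranges over probability vectors. This is the Moreau envelope of $\max_{\mathcal A}\ell$. It is convex and $1/\eta$-smooth, and its gradient is $q=\sum\lambda_\ell\nabla\ell$ for any optimal $\lambda$. On our domain, $0\le g_{\mathcal A}\le2$ and $\|q\|\le\sqrt2$.

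A vector $\lambda$ is optimal exactly when it is supported on pieces that maximize
$$\tilde\ell=\ell(y,\xi)-\eta\langle\nabla\ell,q\rangle.$$
We write $g$ for the function (3) of the whole lock.

**Lemma 1 (Hidden pieces).** *Suppose $\mathcal A$ omits $\ell_*$ and contains a key piece $\ell^\circ$ with index set $I^\circ$. Suppose every omitted piece has an index set containing $I^\circ$ and satisfies $\ell\le\ell^\circ-\gamma$ at $(y,\xi)$. Then $g$ and $g_{\mathcal A}$ have the same value and gradient at that point.*

*Proof.* Take $\lambda$ optimal for $\mathcal A$. For an omitted $\ell$, the inner products above give $\langle\nabla\ell^\circ-\nabla\ell,q\rangle\le2/n$. Hence $\tilde\ell\le\tilde\ell^\circ-\gamma+2\eta/n\le\tilde\ell^\circ$. Extending $\lambda$ by zeros therefore gives an optimal vector for the whole lock. □

For $v\in\mathbb R^{32n}$ and $\sigma\in[0,1]$, define
$$W(y)=\sqrt n\langle v,p\rangle-\sigma g(y,\xi)-r(y),\tag{4}$$
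$$r(y)=\frac1{100n}\Big[\sum_j(u_j^++u_j^-)+\tfrac12\big(\|p\|^2+\|u^+\|^2+\|u^-\|^2\big)\Big].$$
The function $r$ is $1/(100n^2)$-strongly convex in $y$.

**Lemma 2 (Stationarity activates the final piece).** *For any lock, suppose $\sigma=1$, $y$ maximizes $W$, and $\|v+\sqrt n\,p\|\le\epsilon_0$. Then $\partial_\xi g(y,\xi)\ge1/8$.*

*Proof.* Let $\bar y$ have uniform $\bar p$. For each key piece, set exactly one of $\bar u_j^\pm$ to 1, so that $\tau\bar w_j=-1$. Set the remaining $u$-coordinates to zero. Put $X=\sqrt n\|p-\bar p\|$, and let $\lambda$ be optimal in (3) at $(y,\xi)$.

Since $\langle p,p-\bar p\rangle=\|p-\bar p\|^2$, we have
$$\sqrt n\langle v,\bar p-p\rangle\ge X^2-\epsilon_0X,\qquad\langle\nabla r(y),\bar y-y\rangle\le\tfrac2{100}.$$
The optimality condition $\langle\nabla W(y),\bar y-y\rangle\le0$ then gives
$$\sum\lambda_\ell\,\ell(\bar y,\xi)\ge\sum\lambda_\ell\,\ell(y,\xi)+X^2-\epsilon_0X-\tfrac2{100}.$$

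All key pieces are negative at $\bar y$, so the left side is at most $\frac9{16}\lambda_{\ell_*}$. Also $p(I_*)\le X+1/32$, so
$$\sum\lambda_\ell\,\ell(y,\xi)\ge g(y,\xi)\ge\ell_*(y,\xi)-\eta\ge\tfrac38-X.$$
Thus $\frac9{16}\lambda_{\ell_*}\ge\frac38-\frac2{100}-\frac14(1+\epsilon_0)^2>0.1$. Finally, $\partial_\xi g=\lambda_{\ell_*}$. □

Call $y$ *closed* if $\partial_\xi g(y,\xi)=0$ for every admissible $\xi$. A *gradient request* specifies $y$ and asks for the value and gradient of $g$ at $(y,\xi)$ for all $\xi$. A *maximization request* specifies $(v,\sigma)$ and asks for the maximizer of (4) for all $\xi$.

**Lemma 3 (A lock that resists a maximizer).** *Any $n$ adaptive requests of these two kinds can be answered online so that all answers are correct for one lock, and every gradient request is at a closed point.*

*Proof.* At request $t$, we choose unused indices $i_t,j_t$ and a sign $\tau_t$, and add the piece
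$$\ell_t=\tfrac34-t\gamma-p(I_t)+\tau_tw_{j_t},\qquad I_t=\{i_1,\dots,i_t\}.$$
We answer using $\mathcal A_t=\{0,\ell_1,\dots,\ell_t\}$, which does not involve $\xi$. At the end we set $I_*=I_n$.

Consider a point satisfying
$$\tau_tw_{j_t}\ge|w_j|\quad\text{for all }j\notin\{j_1,\dots,j_{t-1}\}.\tag{5}$$
Every later key piece is at most $\ell_t-\gamma$ there. The same holds for the final piece, because $\ell_*\le\frac9{16}-p(I_t)$ and $\ell_t\ge\frac58-p(I_t)$. So Lemma 1 applies at this point, whatever the later choices are.

*Gradient request.* Choose $j_t$ to maximize $|w_j|$ among unused indices, let $\tau_t$ be the sign of $w_{j_t}$, and take any unused $i_t$. Then (5) holds. The answer is correct and the point is closed.

*Maximization request.* Choose $i_t$ to maximize $v_i$ among unused indices. Take any unused $j_t$ and $\tau_t=1$. Return the maximizer $y$ of (4) with $g_{\mathcal A_t}$ in place of $g$.

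This objective strictly decreases in $u_{j_t}^+$, and in $u_j^\pm$ for every still unused $j$. Those coordinates therefore vanish. Let $\lambda_t$ be the weight of $\ell_t$ in (3). We claim that
$$\sigma\lambda_t\le\frac1{100n}.\tag{6}$$

If $p(I_t)=1$, then $\tilde\ell_t\le\ell_t<0$. The zero piece has $\tilde\ell=0$, so $\lambda_t=0$.

Otherwise, $p_i>0$ for some $i\notin I_t$. Moving mass from $i$ to $i_t$ is feasible, so
$$\sqrt n(v_{i_t}-v_i)+\sigma\lambda_t-\frac{p_{i_t}-p_i}{100n}\le0.$$
Since $v_{i_t}\ge v_i$, this proves (6).

The derivative of the objective in $u_{j_t}^-$ is $\sigma\lambda_t-(1+u_{j_t}^-)/(100n)$. By (6), it is negative whenever $u_{j_t}^->0$. Hence $u_{j_t}^-=0$, and (5) holds with both sides zero. By Lemma 1, $y$ also satisfies the optimality condition for the completed lock, and so maximizes $W$. □

**Lemma 4 (A random lock).** *There is a distribution on locks such that, with probability at least $7/8$, any $n/80$ adaptive gradient requests are all at closed points.*

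*Proof.* Take all index sets empty. Independently for each $j$, omit its key piece with probability $1/2$. Otherwise, choose $(\tau,k)$ uniformly. Each candidate piece $(j,\tau,k)$ is then present with probability $1/(4n)$.

To answer a request $y$, test the candidates of value at least $5/8$, in decreasing order, until one is present. If none is present, declare failure and stop. Otherwise let $V$ be its value, and also test the remaining candidates of value greater than $V-\gamma$. There are at most $2n$ of these, one for each $(j,\tau)$. By Lemma 1, the present pieces among those tested determine the answer, and $y$ is closed.

Call a test *new* if its candidate has not been tested before and the piece for $j$ has not been found. Given all earlier tests, a new test succeeds with probability between $1/(4n)$ and $1/(2n)$.

Let $Z$ count new tests and let $X$ count their successes. Each request has at most one success in its first part, and at most one in expectation in its second. Therefore
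$$\mathbb EX\le\frac{2n}{80},\qquad\mathbb EZ\le4n\,\mathbb EX.$$

Every candidate with $\tau w_j\ge0$ has value at least $5/8$. Upon failure, each of the $n-X$ unresolved indices has thus received at least $n$ new tests, so $X+Z/n\ge n$. By Markov's inequality, this has probability at most $5\,\mathbb EX/n\le1/8$. □

### A.2 Chaining locks on one dual space

Fix a smooth nondecreasing $\theta:\mathbb R\to[0,1]$ that vanishes exactly on $(-\infty,0]$ and equals 1 on $[1,\infty)$. For $z\in\mathbb R^P$, set $z_0=3$ and define
$$\sigma_s(z)=\theta(z_{s-1}-2)\,\theta\Big(1-\sum_{i=s}^P\theta(z_i-1)\Big),\qquad h(t)=\int_0^t\theta(2|a|-1)\,\theta(4-a)\,da.$$

At most one $\sigma_s$ is nonzero, because $\sigma_s>0$ forces $z_{s-1}>2$, which makes all earlier ones vanish. The function $h$ satisfies $h\le4$ and $0\le h'\le1$. It vanishes on $[-\frac12,\frac12]$, and $h'=1$ on $(-\infty,-1]\cup[1,3]$.

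The first two derivatives of each $\sigma_s$ have universally bounded norms. Indeed, $\theta'^2\le C\theta$, since $\theta$ is nonnegative with bounded second derivative. The inner sum thus has bounded gradient wherever it is at most 1, and its Hessian is diagonal and bounded.

Given locks $g_1,\dots,g_P$, put
$$G(z,y)=\sum_{s=1}^P\sigma_s(z)\,g_s\big(y,\tfrac1{16}\tanh z_s\big).$$
Choose a universal $\Gamma\ge1$ with $|\partial_{z_s}G|\le\Gamma-1$ for all $s$, and set $R=9\Gamma/\epsilon_0$.

Let $\pi:\mathbb R^D\to\mathbb R^D$ be a smooth, radial, 1-Lipschitz map with universally bounded second derivative. We require it to be the identity on the ball of radius $2R$ and to satisfy $\|\pi\|\le4R$. For unit vectors $a_1,\dots,a_P\in\mathbb R^D$, write $x=(v,x_1,\dots,x_P)$ and $z_s=\langle a_s,\pi(x_s)\rangle$. Define
$$F_0(x,y)=\tfrac12\|v\|^2+\sqrt n\langle v,p\rangle-G(z,y)-r(y)-\Gamma\sum_sh(z_s)+\tfrac12\sum_s(\|x_s\|-R)_+^2,$$
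and let $\Phi_0=\max_yF_0$.

**Lemma 5 (Properties of the chain).** *For all locks and unit vectors:*

*(a) $F_0$ is $L_0$-smooth for a universal $L_0$, and $1/(100n^2)$-strongly concave in $y$.*

*(b) $\Phi_0(0)-\inf\Phi_0\le4\Gamma P+4$.*

*(c) If $|z_P|\le1/2$, then $\|\nabla\Phi_0(x)\|>\epsilon_0$.*

*Proof.* (a) Each summand of $G$ has a bounded, $C$-Lipschitz gradient, which vanishes wherever $\sigma_s=0$. At any two points, at most two summands contribute. So $\nabla G$ is bounded and $2C$-Lipschitz, and composition with the blockwise map $x\mapsto z$ preserves this up to a constant.

The two sums over $s$ are block separable with uniformly smooth terms. The bilinear term has operator norm 1 in $(v,y)$. Strong concavity comes from $r$, because $G$ is convex in $y$.

(b) We have $\Phi_0(0)\le0$. Substituting uniform $p$ and $u^\pm=0$ gives $\Phi_0\ge-4\Gamma P-4$.

(c) Suppose $\|\nabla\Phi_0(x)\|\le\epsilon_0$, and let $y$ be the maximizer at $x$. Put $f_s=\Gamma h'(z_s)+\partial_{z_s}G$, so $|f_s|\le2\Gamma$. The gradient in block $s$ is
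$$-f_s\,D\pi(x_s)^\top a_s+\alpha_sx_s,\qquad\alpha_s=(1-R/\|x_s\|)_+.$$
It follows that $(\|x_s\|-R)_+\le3\Gamma$. Hence $\pi$ is the identity near $x_s$, and $0\le\alpha_s\le\epsilon_0/3$. Taking the component along $a_s$ gives
$$f_s\le\epsilon_0+\alpha_sz_s\le2\epsilon_0\quad\text{whenever }z_s\le3.\tag{7}$$

On $(-\infty,-1]\cup[1,3]$ we have $f_s\ge1$. So every $z_s$ with $s\ge1$ lies in $(-1,1)\cup(3,\infty)$, and all $\nabla\sigma_i$ vanish.

Let $s-1$ be the largest index with $z_{s-1}\ge3$. Since $|z_P|\le1/2$, we have $s\le P$, $\sigma_s=1$ and $|z_s|<1$. Also $\nabla_v\Phi_0=v+\sqrt n\,p$, so Lemma 2 applies. It gives
$$f_s\ge\tfrac18\cdot\tfrac1{16}\tanh'(z_s)\ge\tfrac1{320}>2\epsilon_0,$$
which contradicts (7). □

### A.3 Proof of Theorem 1

Draw $a_1,\dots,a_P$ independently and uniformly from the sphere. Treat the algorithm's output as a query in round $T+1$, and let it continue arbitrarily afterwards.

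**An ideal run.** We maintain a frontier $s$. Locks and directions with indices below $s$ are *released*, and may be used freely in answers. Each query is answered using $F_0$ with $z_i$ replaced by zero for all $i\ge s$. These answers do not involve $a_s,\dots,a_P$ or any lock after $s$. The run ends when the frontier passes $P$.

For (i), build the current lock by Lemma 3. At $x^t$, either $\sigma_s=0$ and the maximizer is determined by released locks, or finding it is a maximization request to lock $s$. One gradient request at $y^t$ then answers all $Q$ evaluations. After $n/2$ rounds, complete the lock, release it, and advance the frontier.

For (ii), draw the locks independently from the distribution in Lemma 4. Advance the frontier after $n/80$ answered rounds. Also advance it, before answering, whenever $y^t$ is not closed for the current lock; in that case the same $y^t$ is offered to the next lock.

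In both cases, fix the first lock and release it at the start. This supplies $y^\star(0)$.

**Agreement with the true function.** Let $E$ be the event that, for every $i$, all primal points queried while the frontier is at most $i$ satisfy $|z_i|\le1/2$. These points are independent of $a_i$, and there are at most $Pn(Q+1)$ of them. Chebyshev's inequality and a union bound give
$$\Pr(E^c)\le64R^2P^2n(Q+1)/D\le1/4$$
for large $D$.

On $E$, the unreleased $z_i$ do not affect the values or derivatives of $h$ or of any selector $\sigma_j$. The only remaining dependence is through the argument $\xi$ of the current lock. In every answered round $y^t$ is closed, so the value and gradient of that lock do not depend on $\xi$. Indeed, a differentiable convex function that is affine on a segment has constant gradient along it. In case (i), the returned maximizer is also correct for every $\xi$. The ideal run therefore agrees with the true run on $F_0$.

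**Length of the run.** In case (i), the run answers $(P-1)n/2$ rounds. Fixing a realization in $E$ gives one function consistent with all of them.

In case (ii), each lock is independent of the history before it becomes current. By Lemma 4, it is released early with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ at most half of the last $P-1$ locks are released early. So with probability at least $1/2$, the event $E$ holds and at least $(P-1)n/160$ rounds are answered.

Suppose $T+1\le(P-1)n/160$. On these events the output has $|z_P|\le1/2$, and Lemma 5(c) gives $\|\nabla\Phi_0\|>\epsilon_0$. In case (ii), averaging gives one fixed function for which this has probability at least $1/2$.

**Scaling.** Set
$$F(x,y)=\frac{L\rho^2}{L_0}F_0(x/\rho,y/\rho),\qquad\rho=\frac{2L_0\sqrt\epsilon}{L\epsilon_0},$$
and scale the dual domain by $\rho$. Then $F$ is $L$-smooth, and the gradient threshold becomes $2\sqrt\epsilon$.

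Let $n$ be the largest multiple of 80 with $34n\le m$ and $100L_0n^2\le\kappa$. This gives $\mu$-strong concavity. Unused dual coordinates receive a separate concave quadratic term.

By Lemma 5(b), the initial gap is at most $CP\epsilon/L$, so we may take $P=\lfloor H/C\rfloor$. For large $C_0$, we have $n\asymp\min\{m,\sqrt\kappa\}$ and $P-1\asymp H$. This proves the theorem. □

### A.4 Proximal tools

Use the normalization $L=1/10$, $\epsilon=256$, $\Delta=2560H$. Let $\hat x(c)$ minimize the $0.9$-strongly convex function $\Phi+\frac12\|\cdot-c\|^2$. Let $E(c)$ be its minimum value, and put $\rho(c)=\hat x(c)-c$.

The map $\hat x$ is 2-Lipschitz and $\nabla\Phi(\hat x)=-\rho$. The definition of $E$ gives
$$\Phi^\star+\tfrac12\|\rho\|^2\le E(c)\le\Phi(c),\qquad E(c+\nu)\le E(c)-\langle\rho,\nu\rangle+\tfrac12\|\nu\|^2.\tag{8}$$

The pair $(\hat x,y^\star(\hat x))$ is a saddle point of $F+\frac12\|\cdot-c\|^2$, so $\max_{\mathcal Y}\Psi_c=E(c)$. Hence $D_c=E(c)-\Psi_c$ is a convex function of $y$ with minimum zero.

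**Lemma 6 (Move or stop).** *Suppose $\|x-\hat x(c)\|\le\|\rho\|/3+2$. If $\|x-c\|\ge8$, then $\nu=(x-c)/\|x-c\|$ satisfies $\langle\rho,\nu\rangle\ge1$ and $E(c+\nu)\le E(c)-\frac12$. Otherwise $\|\rho\|\le15$, and every point within $1/\kappa$ of $\hat x(c)$ has $\|\nabla\Phi\|\le16$.*

*Proof.* The triangle inequality gives $\|x-\hat x\|\le\|x-c\|/2+3$. Hence $\langle\rho,\nu\rangle\ge\|x-c\|/2-3$ and $\|\rho\|\le\frac32\|x-c\|+3$. Now use (8) and the $(1+\kappa)/10$-smoothness of $\Phi$. □

**Lemma 7 (Changing the center).** *For a unit vector $\nu$, we have $D_{c+\nu}\le2D_c+2$. If also $\langle\rho(c),\nu\rangle\ge1$, then $\Psi_{c+\nu}\le\frac12(\Psi_c+E(c)+1)$.*

*Proof.* The function
$$F(x,y)+\tfrac12\|x-c\|^2+\tfrac12\|c\|^2=\big[F(x,y)+\tfrac14\|x\|^2\big]+\|c-x/2\|^2$$
is jointly convex in $(x,c)$. So $\Psi_c(y)+\frac12\|c\|^2$ is convex in $c$. Also $E(c)-\frac12\|c\|^2$ is concave, being an infimum of affine functions.

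Together these give $D_{c+\nu}+D_{c-\nu}\le2D_c+2$. Since $D_{c-\nu}\ge0$, the first claim follows.

The same convexity gives $\Psi_{c+\nu}\le\frac12(\Psi_c+\Psi_{c+2\nu}+1)$. By (8), $\Psi_{c+2\nu}\le E(c+2\nu)\le E(c)$, which proves the second claim. □

### A.5 Proof of Theorem 2

All integrals are over $\mathcal Y$, within its affine hull. We use two facts.

- For a log-concave probability density, every half-space containing the centroid has mass at least $1/e$ (Lovász & Vempala, 2007, Lemma 5.12).
- If $\varphi$ is concave with maximum zero, then
$$\beta\longmapsto\beta^m\int e^{\beta\varphi}\quad\text{is nondecreasing.}\tag{9}$$
To compare $\beta<\beta'$, shrink $\mathcal Y$ toward a maximizer by the factor $\beta/\beta'$ and use concavity.

The fresh model satisfies $M\ge F(c,\cd)\ge\Psi_c$. Cuts preserve $M\ge\Psi_c$ by concavity of $F(x,\cdot)$, and moves preserve it by Lemma 7. Every model is concave and lies below a strictly concave quadratic, so the integrals are finite. Write $M^\star=\max_{\mathcal Y}M\ge E(c)$.

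**Lemma 8 (Output of Probe).** *Let $R=\|b-\hat x(c)\|$. When Probe returns $x$,*
$$\|x-\hat x(c)\|\le R/3+2\sqrt\zeta,\qquad M^\star-E(c)\le\zeta+R^2.$$

*Proof.* Differentiating (9) shows that $M$ has mean at least $M^\star-m/\beta$ under the density proportional to $e^{\beta M}$. Given $y'$, the height $s'$ has mean $M(y')-1/\beta$. So the centroid has $s\ge M^\star-\zeta$, and at return $U\ge M^\star-\zeta$.

The function $F(\cdot,y)+\frac12\|\cdot-c\|^2$ is $0.9$-strongly convex. Its gradient at $x$ has norm at most $\|x-b\|/10$. With $r=\|x-\hat x\|$, evaluating it at $\hat x$ gives
$$E(c)\ge U-0.1(r+R)r+0.45r^2.$$
Therefore $M^\star-E(c)+0.35r^2\le\zeta+0.1Rr$, which implies both claims. □

**Correctness.** By Lemmas 6 and 8, there are at most $2\Delta$ moves, after which $\|\rho\|\le15$. During refinement, Lemma 8 preserves the invariant $\|b-\hat x\|\le15\sqrt\zeta$, because $7\sqrt\zeta\le15\sqrt{\zeta/4}$. So the output is within $1/\kappa$ of $\hat x$ and has $\|\nabla\Phi\|^2\le256$.

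**Counting cuts.** Use the potential
$$\mathcal G=\log\frac{\int e^{\beta M}}{\int e^{\beta\Psi_c}}\ge0.$$
It changes in three ways.

1. A cut retains only points on one side of a hyperplane through the centroid. It lowers $\mathcal G$ by at least $-\log(1-1/e)>0.4$.
2. In a move, (9) shows that the numerator grows by a factor of at most $2^me^{\beta/2}$. Lemma 7 and (9) give $\int e^{-\beta D_{c+\nu}}\ge2^{-m}e^{-2\beta}\int e^{-\beta D_c}$. Since $\beta=m+1$, the potential rises by at most $Cm+(m+1)(E(c)-E(c+\nu))$.
3. Replacing $\beta$ by $4\beta$ raises $\mathcal G$ by at most $3\beta(M^\star-E(c))+m\log4$, again by (9). Lemma 8 gives $M^\star-E(c)\le226\zeta$, so this is $O(m)$.

It remains to bound the initial potential. Consider a fresh model at any $c$ with $E(c)\le\Phi^\star+\Delta$. Put
$$\delta(y)=\Phi(c)-M(y)\ge\tfrac\mu2\|y-y^\circ\|^2.$$
By (8) and smoothness, $\|\nabla\Phi(c)\|\le2\kappa\|\rho\|\le2\kappa\sqrt{2\Delta}$. Consequently
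$$F(c,y)\ge\Phi(c)-(1+\kappa)\delta(y),\qquad\|\nabla_xF(c,y)\|^2\le16\kappa^2\Delta+\kappa\delta(y).$$
Strong convexity gives $\Psi_c(y)\ge F(c,y)-\|\nabla_xF(c,y)\|^2$. With $B=16\kappa^2(1+\Delta)$, we obtain
$$D_c\le\Phi(c)-\Psi_c\le B(\delta+1).\tag{10}$$
By (9), $\int e^{-\beta D_c}\ge B^{-m}e^{-\beta}\int e^{-\beta\delta}$. A fresh model thus has
$$\mathcal G\le\beta(\Phi(c)-E(c)+1)+m\log B.\tag{11}$$

At $x^0$, this is $O(m(\Delta+\log2\kappa))$. The decreases of $E$ sum to at most $\Delta$, and there are $O(\log2\kappa)$ refinements. So there are $O(m(H+\log2\kappa))$ cuts. Each pass through Probe uses two evaluations, which proves the first bound.

For the second bound, maximizer access supplies $\nabla\Phi$ in one round. Nesterov's method reaches error $O(L'R^2/t^2)$ after $t$ steps on an $L'$-smooth convex function, starting at distance $R$ from a minimizer (Nesterov, 2004).

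The proximal objective is $O(\kappa)$-smooth and $0.9$-strongly convex, so $O(\sqrt\kappa)$ rounds divide the distance to $\hat x(c)$ by three. Use this once for each application of Lemma 6, and $O(\log2\kappa)$ times at the end. The total is $O(\sqrt\kappa(H+\log2\kappa))$. Choosing the better of the two methods completes the proof. □

**Corollary 1 (An accurate proximal point).** *Given $y^\star(c)$ and $E(c)\le\Phi^\star+\Delta$, a point within $1/\kappa$ of $\hat x(c)$ can be found in $O(m\log B)$ rounds.*

*Proof.* Run the refinement loop from a fresh model, with $b=c$ and $\zeta=B$. The invariant holds initially by (8). Evaluating (10) at $y^\circ$ gives $\Phi(c)-E(c)\le B$, so (11) is $O(m\log B)$. There are $O(\log B)$ refinements, each adding $O(m)$ to the potential. □

### A.6 Proof of Theorem 3

Set $J=8\lceil(m\Lambda)^{1/3}\rceil$. The algorithm runs in epochs, the first starting at $x^0$.

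An epoch starting at $\bar c$ first applies Corollary 1 to obtain $x$ with $\|x-\hat x(\bar c)\|\le1$. If $\|x-\bar c\|\ge J$, then (8) gives
$$E(x)\le E(\bar c)-\tfrac12\|x-\bar c\|^2+\|x-\bar c\|\le E(\bar c)-J.$$
In that case, the next epoch starts at $x$.

Otherwise, every $c$ within distance $J$ of $\bar c$ satisfies $\|\hat x(c)-\bar c\|\le4J$. Put $y_c=y^\star(\hat x(c))$ and $G(y)=\nabla_xF(\bar c,y)$. Then
$$\|y_c-y^\star(\bar c)\|\le4\kappa J,\qquad\|G(y_c)\|\le\|c-\hat x(c)\|+0.4J\le5.4J.\tag{12}$$

**The sketch.** Choose a 1-net $\mathcal N$ of $\{y\in\mathcal Y:\|y-y^\star(\bar c)\|\le4\kappa J\}$ with $|\mathcal N|\le(12\kappa J)^m$. Draw $k=\lceil Cm\Lambda\rceil$ independent standard Gaussian vectors $\xi_i\in\mathbb R^d$, and set $t_i=\|\xi_i\|^{-2}$. In $k+1$ rounds, slice access gives
$$N(y)=\Bigg[\frac1k\sum_{i=1}^k\Big(\frac{F(\bar c+t_i\xi_i,y)-F(\bar c,y)}{t_i}\Big)^2\Bigg]^{1/2}$$
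for all $y$.

By smoothness, each quotient is within 1 of $\langle G(y),\xi_i\rangle$. A chi-squared variable with $k$ degrees of freedom lies outside $[k/4,4k]$ with probability at most $2e^{-k/4}$. For large $C$, a union bound therefore gives
$$\tfrac12\|G(y)\|-1\le N(y)\le2\|G(y)\|+1\qquad(y\in\mathcal N),\tag{13}$$
except with conditional probability at most $1/(10(2\Delta+1))$.

Let $S$ consist of the points of $\mathcal Y$ within distance 1 of a net point with $N\le13J$. On the event (13), this compact set contains every $y_c$ in (12), and $\|G\|\le27J$ on $S$.

**Cheap proximal steps.** For $c$ as above, define
$$\phi_c(x)=\max_{y\in S}F(x,y)+\tfrac12\|x-c\|^2.$$
This function is $0.9$-strongly convex. It lies between $F(\cdot,y_c)+\frac12\|\cdot-c\|^2$ and $\Phi+\frac12\|\cdot-c\|^2$. Both of these attain their minimum $E(c)$ at $\hat x(c)$, so $\hat x(c)$ also minimizes $\phi_c$.

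On the ball of radius $4J$ about $\bar c$, one round supplies a subgradient of $\phi_c$ with norm at most $CJ$. Run projected subgradient descent on this ball with steps $1/(0.9(j+1))$, for $j\ge1$. Its distances $r_j$ to $\hat x(c)$ satisfy
$$r_{j+1}^2\le\Big(1-\frac2{j+1}\Big)r_j^2+\frac{CJ^2}{(j+1)^2}.$$
By induction, $r_j^2\le CJ^2/j$ for $j\ge2$. So $O(J^2)$ rounds give the accuracy required by Lemma 6.

Apply that lemma up to $J$ times, making its unit move each time, and then start a new epoch. If it instead certifies $\|\rho\|\le15$, apply Corollary 1 and output the result.

**Total cost.** While (13) holds, every epoch except the last lowers $E$ by at least $J/2$. There are then at most $2\Delta/J+1$ epochs, each costing $O(m\Lambda+J^3)=O(m\Lambda)$ rounds. The total is
$$O\big((m\Lambda)^{2/3}H+m\Lambda\big).$$
Stop the algorithm if it exceeds this budget or finds $S$ empty. By a union bound, (13) holds in all epochs with probability at least $9/10$. On that event, Lemma 6 shows that the output satisfies $\|\nabla\Phi\|^2\le\epsilon$. □
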